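# The equidistant grid is a minimax design for Gaussian processes with a monotone derivative spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian process is to be recovered on an interval from $n$ of its values. Its $m$-th derivative is assumed to be stationary, with bounded variance and a non-increasing spectral density. For every $m\ge3$ we find the exact constant in the minimax integrated squared error, the infimum being taken over all designs, including random and sequential ones. The lower bound holds for every $n$, and the equidistant grid attains it as $n\to\infty$. Cardinal splines attain it up to a factor $1+O(m^{-3})$. The cases $m=1,2$ are not covered.

## 1. Introduction

We study the recovery of a random function $f(x)$, $x\in[0,1]$, from the data $Y_j=f(X_j)$, $j=1,\dots,n$, when the points $X_j$ are ours to choose.

Golubev and Krymova [4, 5] fixed the grid of step $h$. They showed that the minimax error for stationary processes with $\mathbf E[f^{(m)}]^2\le L$ equals $\frac L2(h/\pi)^{2m}$, and that splines come close to it. They justified their accuracy estimate for splines for spectral densities $\phi(|\omega|)/|\omega|^{2m}$ with non-increasing $\phi$. These results do not tell whether another design could do better.

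Zaytsev and Burnaev [12] extended the minimax formula to rectangular grids. For unrestricted designs, optimal rates are well understood [7, 11]. Optimal designs are known for integration [10], for exponential covariances [3], and in some cases for periodic signals with a flat spectrum [8]. We know of no exact minimax constant over all designs for the interpolation of smooth processes.

Our goal is to obtain such a constant under the two assumptions of [4] taken together, for $m\ge3$. The main step is to show that no design loses less to aliasing than the grid does.

The saddle point on the grid is found by Pinsker's method [9], as in [4]. The lower bound starts from two properties of exponential sums, shift invariance and a trace identity, which were used for pointwise estimates in [1, 2]. Here they are applied to all bandwidths at once, which makes the bound exact.

## 2. Minimax interpolation over all designs

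Denote by $\mathscr F^{\downarrow}(m,L)$ the class of centered Gaussian processes $f$ on $\mathbb R$ whose $m$-th mean square derivative is stationary and satisfies

$$\mathbf E f^{(m)}(x)f^{(m)}(0)=\int_0^\infty\cos(\omega x)\phi(\omega)\,d\omega,\qquad \phi\ \text{non-increasing},\qquad \int_0^\infty\phi\le L. \tag{1}$$

Thus $\phi(\omega)/\omega^{2m}$ is the generalized spectral density of $f$. For example, $f^{(m)}$ may have any Matérn or Gaussian covariance.

A method selects $X_1,\dots,X_n\in\mathbb R$, possibly at random and depending on the values already observed, and returns any measurable estimate $\bar f$. Define

$$r_n(m,L)=\inf\ \sup_{f\in\mathscr F^{\downarrow}(m,L)}\int_0^1\mathbf E[f(x)-\bar f(x)]^2dx,$$

where the infimum is over all methods. Throughout, $k=2m$. Let $\mu=\mu_m$ be the positive root of

$$\mu=\int_1^2\max_{0\le s\le1}\Big[\frac{2s}{b^k+s(2-b)^k}-\mu s\Big]db. \tag{2}$$

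The root exists and is unique, since the right-hand side is continuous and non-increasing in $\mu$ and is positive at $\mu=0$.

**Theorem 1.** *Let $m\ge3$. For every $n\ge1$,*

$$r_n(m,L)\ge\mu_mL(\pi n)^{-2m}.$$

*There are linear methods with $X_j=(j-1/2)/n$, not depending on $L$, whose maximal risk over $\mathscr F^\downarrow(m,L)$ is $(1+o(1))\mu_mL(\pi n)^{-2m}$ as $n\to\infty$.*

Numerically $\mu_3\approx0.183$ and $\mu_4\approx0.146$. We shall see that $\mu_m\sim\pi/(4m)$ as $m\to\infty$.

The lower bound is specific to function values. An ideal low-pass filter applied before sampling would replace $\mu_m$ by

$$\max_{b\ge1}\frac1b\int_1^b\omega^{-k}d\omega=k^{-k/(k-1)}.$$

The ratio of the two constants tends to $\pi/2$.

By rescaling, we may take $L=1$ and average the error over $[0,T]$, where $T=\pi n$. The grid step is then $\pi$, and the target risk is $\mu$.

## 3. The least favorable spectral density

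Put $W=(2/\mu)^{1/k}$ and $\Gamma_0(b)=2/[b^k+(2-b)^k]$. We use the substitution $e^{2t}=[b/(2-b)]^k$, for which

$$\Gamma_0=\frac{\operatorname{sech}t}{[b(2-b)]^m},\qquad k\,db=b(2-b)\,dt,\qquad \frac1b=\frac{1+e^{-2t/k}}2. \tag{3}$$

Equation (2) gives $\mu\le2/(k-1)$, so $W^k\ge5$. Taking $s=\mathbf 1\{b\le1.54\}$ in (2) and using (3), we get

$$1.54\,k\mu\ge k\int_1^{1.54}\Gamma_0\,db\ge\frac\pi2-2\Big(\frac{0.46}{1.54}\Big)^3>1.5.$$

Since $1.54^{k-1}\ge4k/3$ for $k\ge6$, it follows that

$$W\le1.54. \tag{4}$$

The maximum in (2) is attained at $s=\phi_\circ(b)$, where

$$\phi_\circ(b)=\min\Big\{1,\frac{b^m(W^m-b^m)}{(2-b)^k}\Big\},\quad 1\le b\le W,$$

and $\phi_\circ=0$ beyond $W$. Set $\phi_\circ=1$ on $[0,1]$.

For $0<c\le1$ the function

$$q_c(b)=b^m+c(2-b)^kb^{-m}$$

is convex on $(0,2)$, and $q_c(1)<W^m$. On $[1,W]$ the inequality $\phi_\circ\ge c$ means $q_c\le W^m$. Hence $\phi_\circ$ is continuous and non-increasing. It equals $1$ exactly on $[0,b_0]$, where $1<b_0<W$ and $q_1(b_0)=W^m$.

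Let $\Psi(\omega)=|\omega|^k/\phi_\circ(|\omega|)$. For $1\le b\le W$ put

$$\bar\Psi(b)=(2-b)^k,\qquad\Gamma=\frac2{\Psi+\bar\Psi},\qquad G=\Gamma^2,\qquad R=\int_1^W\Gamma\,db.$$

The function $\Gamma$ decreases continuously from $1$ to $0$. It satisfies $\Gamma\le\Gamma_0$, with equality on $[1,b_0]$. Equation (2) now reads

$$R=\mu\int_0^W\phi_\circ. \tag{5}$$

We also note that

$$\frac{\Psi}{\Psi+\bar\Psi}=\Big(\frac bW\Big)^m\quad\text{on }[b_0,W). \tag{6}$$

**Lemma 1.** *Let $\nu_0=\int_1^W\bar\Psi\,|dG|$. Then*

$$kR=2-\nu_0,\qquad W^k\ge k,\qquad b_0^k\ge5,\qquad \tfrac13<\nu_0<0.44.$$

*Proof.* We have $d\Gamma=-\frac12G(d\Psi+d\bar\Psi)$. By (6), $G\Psi/(2\phi_\circ)=\mu$ on $(b_0,W)$. Therefore

$$-b\,d\Gamma=k\Gamma\,db+G\,d\bar\Psi-\mu b\,d\phi_\circ.$$

Integrating over $[1,W]$ and using (5) gives $1+R=kR+(\nu_0-1)+R$. This is the first claim.

Consequently $\mu\le R\le2/k$, that is, $W^k\ge k\ge6$. Since $2-b\le1/b$, we have $\sqrt6\le q_1(b_0)\le b_0^m+b_0^{-3m}$. This is impossible if $1\le b_0^m\le\sqrt5$, so $b_0^k\ge5$.

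Integration by parts gives $1-\nu_0=k\int_1^WG(b)(2-b)^{k-1}db$. Let $t_0$ correspond to $b_0$ in (3), so that $e^{t_0}\ge b_0^k\ge5$. Then

$$\int_0^{t_0}b^{1-k}\operatorname{sech}^2t\,dt\le1-\nu_0\le\int_0^\infty b^{1-k}\operatorname{sech}^2t\,dt. \tag{7}$$

By (3) and the monotonicity of power means,

$$e^{-t}\le b^{1-k}\le\Big(\frac{1+e^{-t/3}}2\Big)^5.$$

The function $H(a)=\int_0^\infty e^{-at}\operatorname{sech}^2t\,dt$ is convex, with $H(0)=1$, $H(1)=\pi/2-1$ and $H(2)=2\log2-1$. The left side of (7) is at least $H(1)-\frac43\,5^{-3}>0.56$. Expanding the fifth power and interpolating $H$ linearly, we bound the right side by

$$\tfrac1{32}\big[\tfrac{23}3H(0)+22H(1)+\tfrac73H(2)\big]<0.661.\qquad\square$$

In particular $\mu\ge R/W\ge1/k$, so $W\to1$ as $m\to\infty$. Also $b_0^m\ge W^m-1\ge\sqrt k-1$. Hence (7) gives $kR\to\pi/2$, and (5) gives $\mu_m\sim\pi/(4m)$.

## 4. Interpolation on the equidistant grid

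In this section we prove the upper bound of Theorem 1.

Suppose a finite combination $\sum a_jf(x_j)$ vanishes on polynomials of degree less than $m$. Under (1) its variance is

$$\int_0^\infty\Big|\sum a_je^{i\omega x_j}\Big|^2\omega^{-k}\phi(\omega)\,d\omega.$$

Let $K(x)=\frac12\int\hat K(\omega)e^{i\omega x}d\omega$, where $\hat K\ge0$ is even and $\sum_l\hat K(\omega+2l)=1$. Apply the interpolation $\sum_jK(x-\pi j)f(\pi j)$ to $f(x)=e^{i\omega x}$. By Poisson's formula, its squared error averaged over a cell is

$$[1-\hat K(\omega)]^2+\sum_{l\ne0}\hat K^2(\omega+2l)\le2[1-\hat K(\omega)]^2. \tag{8}$$

Define an even continuous function $\hat K_\circ$ as follows. It equals $1$ on $[0,2-W]$ and vanishes beyond $W$. For $1\le b\le W$,

$$\hat K_\circ(b)=1-\hat K_\circ(2-b)=\frac{\bar\Psi(b)}{\Psi(b)+\bar\Psi(b)}.$$

Put $\psi(\omega)=2[1-\hat K_\circ(\omega)]^2\omega^{-k}$.

**Lemma 2.** *For every $b>0$, $\int_0^b\psi\le\mu b$. Hence $\int\psi\phi\le\mu\int\phi$ for every non-negative non-increasing $\phi$.*

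*Proof.* By (6), $\psi=\mu$ on $[b_0,W]$, and clearly $\psi\le\mu$ beyond $W$. Pairing $b$ with $2-b$ gives $\int\psi\phi_\circ=R$. Together with (5), this yields $\int_0^{b_0}(\psi-\mu)=0$.

On $[0,b_0]$ we have $\psi\le\psi_0:=2/q_1^2$, with equality on $[2-b_0,b_0]$. By convexity of $q_1$, the set $\{\psi_0\ge\mu\}$ is an interval $[b_1,b_0]$. Since $\psi_0(2-b_0)<\psi_0(b_0)=\mu$, we have $b_1>2-b_0$.

Thus $\psi-\mu$ is non-positive on $[0,b_1]$ and non-negative on $[b_1,b_0]$, which proves the first claim. The second follows because $\phi$ is a mixture of indicators of intervals $[0,b]$. $\square$

It remains to use only finitely many nodes. Convolve $\hat K_\circ$ with a smooth even probability density supported in $[-\delta,\delta]$. For small $\delta$, the resulting kernel $K_\delta$ decays rapidly and reproduces polynomials. The corresponding function $\psi_\delta$ tends to $\psi$ uniformly as $\delta\to0$.

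Let $P_x$ be the polynomial of degree less than $m$ interpolating $f$ at the $m$ nodes nearest to $x$. Set

$$\bar f(x)=P_x(x)+\sum_{|x-X_j|\le D}K_\delta(x-X_j)\,[f(X_j)-P_x(X_j)].$$

This rule reproduces polynomials of degree less than $m$. On the infinite grid with $D=\infty$ it is the interpolation with kernel $K_\delta$.

For $f(y)=e^{i\omega y}$ we have $|f(y)-P_x(y)|\le C_m\omega^m(1+|y-x|)^m$. Truncation therefore changes the error by $o(1)\,\omega^m$ as $D\to\infty$, uniformly in $x$ and $\omega$.

Within distance $D+\pi m$ of the endpoints, use $\bar f(x)=P_x(x)$ instead. Its error variance is bounded by a constant depending only on $m$.

By (8) and Lemma 2, the maximal risk is at most $\mu+o(1)$ if we let $n\to\infty$, then $D\to\infty$, then $\delta\to0$. A diagonal choice of $D$ and $\delta$ proves the upper bound.

## 5. Arbitrary designs

We now prove the lower bound.

### 5.1. Reduction to a conditional variance

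For $M>0$, let $f_1$ be a stationary Gaussian process with spectral density $F_M=\min(1/\Psi,M)$ on $(0,W)$. Let $f_2$ be an independent $m$-fold integral of a stationary Gaussian process with spectral density $\phi_\circ-\omega^kF_M$. Then $f_1+f_2$ satisfies (1) with $\phi=\phi_\circ$. Revealing $f_2$ can only decrease the Bayes risk.

Given the randomization and the observations, $f_1$ is Gaussian. Its conditional variance $\sigma^2(x)$ is the same as if the selected points had been fixed in advance. This follows by conditioning on one observation at a time; see also [11].

In view of (5), it suffices to prove the following statement and let $M\to\infty$.

**Theorem 2.** *Let $m\ge3$ and $T=\pi n$. For any $X_1,\dots,X_n\in\mathbb R$, the conditional variance of $f_1$ satisfies*

$$\frac1T\int_0^T\sigma^2(x)\,dx\ge R-\frac WM.$$

### 5.2. Exponential sums vanishing on the design

Choose $n$ distinct residues modulo $T$ that include those of all the $X_j$. Let $\Delta=2\pi/T=2/n$.

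For $\alpha\in[0,\Delta)$ and $b\ge1$, consider the vectors $(c_\omega)$ indexed by $\omega\in(\alpha+\Delta\mathbb Z)\cap[-b,b]$ for which $\sum c_\omega e^{i\omega x}$ vanishes at these residues. Such a sum vanishes at every $X_j$.

Let $\Pi_{\alpha,b}$ be the orthogonal projector onto this space, and let $\rho_b(\omega)$ be its diagonal entry at $\omega$. Thus $\rho_b(\omega)$ is the maximum of $|c_\omega|^2$ over the unit ball of the space. Letting $\alpha$ vary defines $\rho_b$ on all of $[-b,b]$.

We need three properties.

* Complex conjugation shows that $\rho_b$ is even.

* Multiplication by $e^{i(\omega'-\omega)x}$ preserves zeros. Therefore

$$\rho_b(\omega)\le\rho_{b'}(\omega')\quad\text{if }|\omega'-\omega|\le b'-b. \tag{9}$$

* For $b\ge1$ there are at least $n$ frequencies, and the $n$ constraints form a Vandermonde system of full rank. Integrating $\operatorname{tr}\Pi_{\alpha,b}$ over $\alpha$ gives $2b-n\Delta$. Hence

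$$\int_0^b\rho_b(\omega)\,d\omega=b-1. \tag{10}$$

Fix $x$ and write $r_\omega=e^{i\omega x}-\sum a_je^{i\omega X_j}$, where the $a_j$ are the kriging weights. Then

$$\sigma^2(x)=\frac12\int_0^\Delta\ \sum_{\omega\in\alpha+\Delta\mathbb Z,\ |\omega|<W}|r_\omega|^2F_M(|\omega|)\,d\alpha.$$

For any $c$ in the range of $\Pi_{\alpha,W}$ we have $\sum c_\omega r_\omega=\sum c_\omega e^{i\omega x}$. So, for almost all $\alpha$, the inner sum is at least

$$2\operatorname{Re}\sum c_\omega e^{i\omega x}-\sum|c_\omega|^2\big[\Psi(\omega)+1/M\big].$$

Take $c=A_\alpha v(x)$, where

$$v_\omega(x)=e^{-i\omega x},\qquad A_\alpha=\int_1^W\Pi_{\alpha,b}\,|d\Gamma(b)|.$$

The projectors are nested, so $A_\alpha^2=\int_1^W\Pi_{\alpha,b}\,|dG(b)|$, and the norm of $A_\alpha$ is at most $1$. The average of $v(x)v(x)^*$ over $[0,T]$ is the identity matrix. By (10),

$$\frac12\int_0^\Delta\operatorname{tr}A_\alpha\,d\alpha=\int_1^W(b-1)\,|d\Gamma|=R.$$

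We conclude that

$$\frac1T\int_0^T\sigma^2\,dx\ge2R-J-\frac WM,\qquad J=\int_1^W|dG(b)|\int_0^b\Psi(\omega)\rho_b(\omega)\,d\omega. \tag{11}$$

For the grid, $\rho_b=\frac12$ on $[2-b,b]$ and $\rho_b=0$ on $[0,2-b)$, so $J=R$. We show that $J\le R$ for every design, using only (9) and (10).

### 5.3. Comparison of bandwidths

For $1\le\xi\le W$ define

$$\nu(\xi)=\int_\xi^W\Psi(2\xi-b)\,|dG(b)|,\qquad\bar\nu(\xi)=\int_\xi^W\bar\Psi(b)\,|dG(b)|.$$

Note that $\nu(1)=\bar\nu(1)=\nu_0$. Put

$$B=2-\frac1{k+1},\qquad I=\int_1^W\bar\nu=\int_1^W(b-1)\bar\Psi\,|dG|.$$

The next lemma does not involve the design. It is proved in Section 6.

**Lemma 3.** *There is $\varepsilon\in(0,1]$ such that*

$$(1-\varepsilon)I+\varepsilon\nu_0(B-1)=R \tag{12}$$

*and, for all $\xi\in[1,W]$,*

$$\int_\xi^W[\nu-(1-\varepsilon)\bar\nu]\le\varepsilon\nu_0(B-\xi). \tag{13}$$

Write $p_b(\xi)=\rho_b(2\xi-b)$. Then (9) and (10) become

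$$p_b(\xi)\le p_B(\xi')\ \text{ for }\xi'\in[\xi,\xi+B-b],\qquad\int_{b/2}^bp_b=\frac{b-1}2. \tag{14}$$

Let $s(\xi,b)=\Psi(2\xi-b)-(1-\varepsilon)\bar\Psi(b)$. The second relation in (14) gives

$$J=(1-\varepsilon)I+2\int_1^W|dG(b)|\int_{b/2}^bs(\xi,b)\,p_b(\xi)\,d\xi. \tag{15}$$

We split the double integral at $\xi=1$ and compare each part with the single function $p_B$.

*The part $\xi\le1$.* Here $0\le2\xi-b\le(2-b)(2\xi-1)\le2-b$. Hence

$$s(\xi,b)\le\varepsilon\Psi(2\xi-b)\le\varepsilon\bar\Psi(b)(2\xi-1)^k.$$

The map $\xi'(\xi)=1-\int_\xi^1(2y-1)^kdy$ sends $[1/2,1]$ onto $[B/2,1]$. For $\xi\ge b/2$, (4) gives

$$\xi\le\xi'\le1\le B-b/2\le\xi+B-b.$$

So $p_b(\xi)\le p_B(\xi')$ by (14). Changing variables from $\xi$ to $\xi'$, we bound this part by

$$\varepsilon\nu_0\int_{B/2}^1p_B. \tag{16}$$

*The part $\xi\ge1$.* On $\{1\le\xi\le b<W\}$ the function $s$ is non-negative and non-decreasing in $\xi$. Consider the measure $\lambda=s(\xi,b)\,d\xi\,|dG(b)|$ on this set. By (13),

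$$\lambda\{\xi\ge a\}\le\varepsilon\nu_0(B-a),\qquad1\le a\le B. \tag{17}$$

Fix $y>0$ and let $E_y=\{(\xi,b):p_b(\xi)>y\}$. Let $U_y\subset[1,B]$ be the union of the intervals $[\xi,\xi+B-b]$ over $(\xi,b)\in E_y$. By (14), $p_B>y$ on $U_y$.

Each of these intervals has length at least $B-W$, so $U_y$ has finitely many components. Take one, with endpoints $a<a'$. The points of $E_y$ whose intervals lie in it satisfy

$$\xi\ge a,\qquad\xi+B-a'\le b.$$

The shift $\xi\mapsto\xi+B-a'$ maps these points into $\{\xi\ge a+B-a'\}$ and does not decrease $s$. By (17), their $\lambda$-measure is at most $\varepsilon\nu_0(a'-a)$.

Summing over the components gives $\lambda(E_y)\le\varepsilon\nu_0|U_y|$. Integrating over $y$, we bound this part by

$$\varepsilon\nu_0\int_1^Bp_B. \tag{18}$$

Now insert (16) and (18) into (15), and use (14) with $b=B$. By (12),

$$J\le(1-\varepsilon)I+\varepsilon\nu_0(B-1)=R.$$

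Together with (11), this proves Theorem 2, and hence the lower bound of Theorem 1. $\square$

## 6. Proof of Lemma 3

We have $I\le\max_{0\le v\le1}v(1-v)^k\le1/(ek)$. By Lemma 1,

$$kI<1.56<kR<\frac53<\frac{k^2}{3(k+1)}<k\nu_0(B-1). \tag{19}$$

So (12) has a solution $\varepsilon\in(0,1)$.

Put $\Lambda(\xi)=\int_\xi^W\nu$. Fubini's theorem gives

$$\Lambda(\xi)=\frac12\int_\xi^WG(b)\,[\Psi(b)+\Psi(2\xi-b)]\,db. \tag{20}$$

In particular $\Lambda(1)=R$, so (13) is an equality at $\xi=1$. Let $\xi_1=4^{1/k}$. By Lemma 1, $\xi_1<b_0$.

**The range $1\le\xi\le\xi_1$.** Since $\bar\nu\le\nu_0$, it suffices to prove that $\nu(\xi)\ge\nu_0$ in this range.

Write $z=\xi^k\in[1,4]$ and $g(z)=4z^2/(1+z^2)^2$. Here $\Psi(2\xi-b)=(2\xi-b)^k$. Also $G(\xi)\ge g(z)$, because $\bar\Psi(\xi)\le1/z$.

*Case $z\le2$.* For $b\ge\xi$ we have $2\xi-b\ge\xi^2(2-b)$, so $\nu(\xi)\ge z^2\bar\nu(\xi)$. Integration by parts and the bound $G\ge g$ give

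$$\nu_0-\bar\nu(\xi)\le\int_1^\xi b^{-k}|dG|\le\int_1^z\frac{|g'(y)|}y\,dy=\int_1^z\frac{8(y^2-1)}{(1+y^2)^3}\,dy.$$

The last integral is at most $\int_1^z\frac23y^{-3}dy=\frac13(1-z^{-2})$. Indeed, the ratio of the two integrands increases on $[1,2]$, so it is enough to check $z=2$. There the inequality reads $0.88-2\arctan\frac13<\frac14$, which is true.

Since $\nu_0>1/3$, we obtain $\bar\nu(\xi)\ge\nu_0z^{-2}$. Hence $\nu(\xi)\ge\nu_0$.

*Case $2\le z\le4$.* Integrate by parts and use $G(b)\le4b^{-2k}$ and $2\xi-b\le\xi^2/b$:

$$\nu(\xi)=zG(\xi)-k\int_\xi^WG(b)(2\xi-b)^{k-1}db\ge zg(z)-\frac{4k}{(3k-2)z}\ge\frac{z^2g(z)-3/2}z.$$

The function $z^2g(z)$ is concave for $z\ge1$, and it exceeds $(3+z)/2$ at $z=2$ and $z=4$. Therefore $\nu(\xi)\ge1/2>\nu_0$.

**The range $\xi_1\le\xi\le W$.** It suffices to prove that $\Lambda(\xi)\le\varepsilon\nu_0(B-\xi)$.

Insert $G\le4/\Psi^2$ into (20). Using the monotonicity of $\phi_\circ$ and $2\xi-b\le\xi^2/b$, we get

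$$\Lambda(\xi)\le\tilde\Lambda(\xi):=c_k\xi^{1-k}-\frac{2W^{1-k}}{k-1},\qquad c_k=\frac2{k-1}+\frac2{3k-1}.$$

On $[1,W]$ we have $\tilde\Lambda\ge0$ and $-\tilde\Lambda'\ge(k-1)\tilde\Lambda/\xi$. By (4),

$$(k-1)(B-\xi)\ge5\big(\tfrac{13}7-1.54\big)>\xi.$$

Hence $\tilde\Lambda(\xi)/(B-\xi)$ is non-increasing, and only the point $\xi_1$ has to be checked.

We have $2W^{1-k}=\mu W\ge R>1.56/k$. Also $kc_k\le\frac83+\frac3{k-1}$ and $\xi_1^{1-k}\le4^{-5/6}<0.315$. Thus

$$k\tilde\Lambda(\xi_1)\le0.84+\frac{0.945-1.56}{k-1}<0.84.$$

On the other hand, $k(\xi_1-1)\le6(4^{1/6}-1)<1.56$. By (12) and Lemma 1,

$$k\varepsilon\nu_0(B-\xi_1)=kR-(1-\varepsilon)kI-\varepsilon\nu_0k(\xi_1-1)\ge1.56-\max\{e^{-1},\,0.44\cdot1.56\}>0.87.$$

This proves (13). $\square$

## 7. Efficiency of splines

Consider cardinal spline interpolation of degree $2m-1$ on the infinite grid of step $h$. Let $r_h^{spline}(m,L)$ be its maximal mean squared error over $\mathscr F^\downarrow(m,L)$, averaged over a cell. We compare it with the lower bound of Theorem 1 for $h=1/n$.

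**Theorem 3.** *There is an absolute constant $C$ such that, for $m\ge3$,*

$$r_h^{spline}(m,L)\le(1+Cm^{-3})\,\mu_mL(h/\pi)^{2m}.$$

*Proof.* Take $h=\pi$ and $L=1$. The spline kernel satisfies $\hat K_s=1/(1+S)$, where

$$S(\omega)=\omega^k\sum_{l\ne0}|\omega+2l|^{-k};$$

see [4]. By (8), the risk is at most $\int\psi_s\phi$, with $\psi_s=2\omega^{-k}[S/(1+S)]^2$.

For $\omega\ge2$ we have $\psi_s\le\psi$. For $\omega<2$, keeping only the term $l=-1$ in $S$ turns $\psi_s$ into $\psi_0$. The function $[S/(1+S)]^2$ is 1-Lipschitz in $S$, so $\psi_s\le\psi_0+6\cdot2^{-k}$ there.

Furthermore, $\psi_0\le\psi$ on $[2-b_0,2]$, and $\psi_0\le2\omega^kb_0^{-2k}$ on $[0,2-b_0]$. Lemma 2 now gives, for every $b>0$,

$$\frac1b\int_0^b\psi_s\le\mu+\frac{2b_0^{-3k}}{k+1}+6\cdot2^{-k}.$$

It remains to use $\mu\ge1/k$ and $b_0^m\ge\sqrt k-1$. $\square$

## 8. Conclusion

When $m\ge3$ and the $m$-th derivative has a non-increasing spectral density, the choice of design is settled together with the choice of estimate. The equidistant grid is asymptotically minimax, and neither randomization nor sequential sampling improves the constant. The splines of [4] lose only a factor $1+O(m^{-3})$ against the best method on the best design.

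The cases $m=1,2$ remain open, since the inequality $R\le\nu_0(B-1)$ in (19) already fails for $m=2$. We make no claim about optimal designs without the monotonicity assumption.
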